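# Stochastic Depth Reduces the Sample Complexity of ResNets Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Depth (SD) is widely used to regularize residual networks. Hayou and Ayed (2021) described its effect through Taylor expansions in the layer mask, which leaves open whether it prevents overfitting. We prove that it does in their model, the Stable ResNet with ReLU blocks, at finite width and with no expansion. Consider all networks within distance $R$ of a random initialization. With SD, their sample complexity is polynomial in $R$ and the width at every depth, and at most quadratic in $R$ at large depth. Without SD, it can be exponential in $R$, even with a constant margin. At fixed width, depth $L$ and radius of order $\log L$, this gives $O(\log^2 L)$ samples with SD and $\Omega(L^{1/3})$ without. The upper bound rests on a simulation theorem: a trained network under SD has nearly the same output law as the untrained network under slightly different survival probabilities.

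## 1 Introduction

Stochastic Depth (Huang et al., 2016) skips each block of a residual network at random during training. Like Dropout, it is a noise-based regularizer. Its noise is very coarse: one bit per layer, with no perturbation of individual weights or neurons.

Hayou and Ayed (2021) gave the first analytical study of this noise. They derived a penalty on the loss from a second order expansion in the mask, and showed that the first order term becomes Gaussian at large depth. They left the higher order terms open, and their results do not bound the test error. The basic question therefore remains: does SD reduce the number of samples that a ResNet needs, and by how much? We answer it for the architecture they analyse. We make four contributions.

- We show that under SD, training the weights can be simulated by freezing them and changing the survival probabilities. The simulation holds for all inputs at once, and its error is polynomial in the distance travelled by the weights (Theorem 1).
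- We deduce a generalization bound that holds for every training algorithm and contains no product of norms (Theorem 2). The regularized networks remain universal classifiers (Proposition 1).
- We prove that without SD, the same set of weights shatters exponentially many fixed inputs with a constant margin (Theorem 3).
- We optimize the bound over the survival probabilities and find a small budget regime and a large budget regime (Section 6).

All proofs not given in the text are in the Appendix.

## 2 Stable ResNets with Stochastic Depth

Let $\phi$ be the ReLU. The Stable ResNet (Hayou et al., 2021a) of width $N$ and depth $L$ with mask $\delta\in\{0,1\}^L$ is

$$
y_l=y_{l-1}+\frac{\delta_l}{\sqrt L}\,W_l\,\phi(y_{l-1}),\qquad 1\le l\le L. \tag{1}
$$

The input map $x\mapsto y_0(x)\in\mathbb R^N$ is arbitrary and fixed. We write $y_L(x;W,\delta)$ for the last state and $y^i$ for the $i$-th coordinate of $y$. A readout is a pair $(v,b)\in\mathbb R^N\times\mathbb R$. It predicts $f(x;W,\delta)=+1$ if $\langle v,y_L\rangle>b$, and $-1$ otherwise. Norms are Euclidean for vectors and Frobenius for matrices.

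**Modes.** A mode is a vector $p$ of survival probabilities. Under $\mathbb P_p$, the $\delta_l$ are independent Bernoulli$(p_l)$ variables. The budget is $\bar L=\sum_lp_l$. We assume throughout that $p\in[a,1-a]^L$ for some $a\in(0,1/2]$. The network without SD has $\delta=\mathbf 1$.

**Trained weights.** The initial matrices $A_l$ have independent $\mathcal N(0,2/N)$ entries. We write $W_l=A_l+U_l$ and set

$$
\mathcal B_R=\Big\{W:\sum_{l}\|U_l\|^2\le R^2\Big\},\qquad 
\Gamma_p(W)=N\sum_{l=1}^L\frac{p_l}{1-p_l}\|U_l\|^2 .
$$

The update $U$ may depend in any way on $A$ and on the data, and need not be regular in $l$. The readout is unconstrained.

**Errors.** For a distribution of pairs $(x,t)$ with $t=\pm1$, let

$$
\mathrm{err}_p(W,v,b)=\mathbb E_{(x,t)}\,\mathbb P_p\big(f(x;W,\delta)\ne t\big).
$$

Let $\widehat{\mathrm{err}}_p$ be the same quantity on $n$ independent samples. If training returns $W$ and we then draw one mask and keep it, the resulting network has expected test error $\mathrm{err}_p$. The majority vote over masks has test error at most $2\,\mathrm{err}_p$.

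**Notation.** Given a confidence level $\eta\in(0,1)$, put

$$
\Lambda=N+R+1/a+\log(L/\eta).
$$

We write $X\lesssim X'$ if $X\le\Lambda^CX'$ for an absolute constant $C$. We also set $s(y)=\|\phi(y)\|$, which is the scale on which a block can move the state $y$.

## 3 Stochastic Depth at initialization

The upper bounds use only three properties of $A$. Let $h=L^{-1/2}$ and $m=\lceil L^{1/16}\rceil$. Cut the layers into consecutive *windows* $B_1,\dots,B_K$ with sizes in $[m,2m]$. Put $d_l=p_l(1-p_l)$, and define an operator on $N\times N$ matrices by

$$
\mathcal C_k(M)=\sum_{l\in B_k}d_l\langle A_l,M\rangle A_l .
$$

Let $\Phi_k^\delta$ be the map computed by window $k$ with weights $A$ and mask $\delta$, and let

$$
\Delta_k^\delta(y,z)=\big(\Phi_k^\delta(y)-y\big)-\big(\Phi_k^\delta(z)-z\big).
$$

**Lemma 1 (Regular initialization).** *If $L\ge\Lambda^C$ for a large absolute constant $C$, then with probability at least $1-\eta$ the following hold for all $l$ and $k$.*

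1. $\|A_l\|\lesssim1$.
2. $\mathcal C_k\succeq N^{-1}\big(\sum_{l\in B_k}d_l\big)\,\mathrm{Id}$.
3. *Whenever $\|y-z\|\le s(y)$,*
$$\mathbb E_p\|\Delta_k^\delta(y,z)\|\lesssim h\sqrt m\,\|y-z\|+L^{-2}s(y).$$

Property 2 says that the mask noise of a window reaches every direction of weight space. Property 3 says that a window distorts distances by about $h\sqrt m$, whereas the triangle inequality gives only $hm$.

## 4 Regularization by Stochastic Depth

### 4.1 Training the weights mimics a change of mode

**Theorem 1 (Simulation by survival probabilities).** *There is an absolute constant $C$ such that, with probability at least $1-\eta$ over $A$, the following holds. For every $W\in\mathcal B_R$ there is a mode $q$ with*

$$
\mathrm{KL}(\mathbb P_q\,\|\,\mathbb P_p)\le\Gamma_p(W)
$$

*such that, for every input $x$ and every readout $(v,b)$,*

$$
\Big|\,\mathbb P_p\big(\langle v,y_L(x;W,\delta)\rangle>b\big)-\mathbb P_q\big(\langle v,y_L(x;A,\delta)\rangle>b\big)\Big|\le\Lambda^CL^{-1/64}.
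$$

The second probability involves only the untrained weights, and $q$ depends on neither the input nor the readout. Thus the effect of all $LN^2$ trained parameters is reproduced by a change in the mask distribution of at most $\Gamma_p(W)$ nats.

We choose $q$ so that $\sum q_lA_l=\sum p_lW_l$ on each window. The difficulty is that the network can amplify the remaining discrepancies by a factor $e^{cR}$, which is exactly the dependence we want to remove. We therefore add to $q$ a feedback term that pulls the untrained network toward the trained one. Property 3 allows this feedback to be so weak that it changes the law of the mask by a vanishing amount.

### 4.2 Generalization

**Theorem 2 (Generalization with SD).** *Let $A$ be as in Theorem 1. For every data distribution, with probability at least $1-\eta$ over the sample, all $W\in\mathcal B_R$ and all readouts satisfy*

$$
\big|\mathrm{err}_p-\widehat{\mathrm{err}}_p\big|\le\sqrt{\frac{\Gamma_p(W)+\log(2/\eta)}{n}}+C\sqrt{\frac Nn}+2\Lambda^CL^{-1/64}.
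$$

Since $\Gamma_p\le NR^2/a$, the sample complexity at large depth is at most quadratic in $R$. Shallower networks have few parameters, so a polynomial bound holds at all depths.

**Corollary 1 (Every depth).** *There is an absolute constant $C$ such that, for every $L$ and $\varepsilon\in(0,1)$, if*

$$n\ge\big(N+R+1/a+1/\varepsilon+\log(1/\eta)\big)^C,$$

*then with probability at least $1-2\eta$ we have $|\mathrm{err}_p-\widehat{\mathrm{err}}_p|\le\varepsilon$ for all $W\in\mathcal B_R$ and all readouts.*

Such bounds would be of no use if the noise erased the input. The next result shows that a radius independent of the depth suffices to implement any fixed shallow network under SD.

**Proposition 1 (Expressivity with SD).** *Let $N\ge d+3$ and $y_0(x)=(1,x,0,\dots,0)$ for $x\in[0,1]^d$. Let $g$ be a ReLU network with one hidden layer, and let $\varepsilon>0$. There are $R_0$ and $L_0$, depending only on $(g,\varepsilon,N,a)$, with the following property. For $L\ge L_0$, there are a readout and a deterministic $U$ with $\sum_l\|U_l\|^2\le R_0^2$ such that*

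$$
\mathbb P_{A,\delta}\big(f(x;A+U,\delta)\neq\operatorname{sign}g(x)\big)\le\varepsilon\qquad\text{whenever }|g(x)|\ge\varepsilon .
$$

## 5 The same networks without Stochastic Depth

**Theorem 3 (Exponential capacity without SD).** *Let $N\ge6$ and $y_0(x)=(1,x,0,\dots,0)$ for real $x$. There is a constant $C_N$ such that, for all large $L$ and $R=C_N\log L$, the following holds with probability at least $1-1/L$ over $A$. For all points $x_1<\dots<x_r$ in $[1/2,1]$ with gaps at least $L^{-1/3}$, and all labels $t_i=\pm1$, some $W\in\mathcal B_R$ satisfies*

$$
t_i\,y_L^3(x_i;W,\mathbf 1)\ \ge\ \tfrac12\,\|y_L(x_i;W,\mathbf 1)\|>0,\qquad 1\le i\le r .
$$

The VC dimension without SD is therefore at least $\frac12L^{1/3}=\frac12e^{R/(3C_N)}$. The shattered points can be fixed before the initialization is drawn. The margin is constant, so restricting to confident predictions does not help. Reducing the depth from $L$ to $\bar L\ge aL$ changes this lower bound only by a constant factor, so the gain in Theorem 2 is not explained by the smaller depth either.

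**Corollary 2 (Separation).** *Fix $a$ and $N\ge6$, take $y_0$ and $R$ as in Theorem 3, and let $L\to\infty$ with $\log^2L\ll n\ll L^{1/3}$. Let $x$ be uniform on the grid of step $L^{-1/3}$ in $[1/2,1]$, and let $t=+1$ exactly when $x>3/4$.*

- *With SD, the test error of every minimizer of $\widehat{\mathrm{err}}_p$ over $\mathcal B_R$ and the readouts tends to $0$ in probability.*
- *Without SD, with probability tending to $1$, some network in $\mathcal B_R$ has zero training error, normalized margin at least $1/2$, and test error $1-o(1)$.*

*Moreover, for any fixed distribution on $[0,1]^d\times\{\pm1\}$, with $N$ and $y_0$ as in Proposition 1, the test error of the SD minimizers tends to the Bayes risk in probability. The statements about SD also hold for minimizers up to $o(1)$.*

## 6 Survival rates under a budget

The Budget hypothesis of Hayou and Ayed states that uniform rates perform better at large budgets, while rates that follow layer sensitivity perform better at small budgets. The complexity $\Gamma_p$ has a similar structure.

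**Worst case.** We have $\sup_{\mathcal B_R}\Gamma_p=NR^2\max_l p_l/(1-p_l)$. At a fixed budget, the uniform mode is the unique minimizer.

Now fix the changes $V_l=p_lU_l\neq0$ that training makes to the mean weights. Then

$$\Gamma_p=N\sum_l\frac{\|V_l\|^2}{p_l(1-p_l)},$$

which we minimize subject to $\sum_lp_l\le\bar L$.

**Large budget.** If $\bar L\ge L/2$, the uniform mode $p_l=1/2$ is feasible and minimizes every term, whatever $V$ is.

**Small budget.** By Cauchy–Schwarz, $\Gamma_p\ge N(\sum_l\|V_l\|)^2/\bar L$. The proportional mode $p_l^*=\bar L\|V_l\|/\sum_k\|V_k\|$ attains this value within a factor $(1-\max_lp_l^*)^{-1}$, provided $\max_l p_l^*<1$.

These statements compare upper bounds on the generalization gap. The training error also depends on the mode, so they do not prove the Budget hypothesis.

## 7 Related work

Lu et al. (2018) and Sun et al. (2018) relate noisy ResNets to stochastic differential equations. Maass and Chizat (2026) prove that Dropout and random gradient masking become equivalent in large ResNets, in a regime where the forward noise averages out. In (1), that noise persists at infinite depth.

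Norm-based generalization bounds for deterministic networks contain a product of layer norms (Bartlett et al., 2017). For deep ResNets this becomes an exponential of the weight norm (Marion, 2023). Frei et al. (2019) treat very wide ResNets near initialization. Gao and Zhou (2016) improve norm-based bounds by factors of the Dropout survival rate, and the Dropout bound of McAllester (2013) uses additional Gaussian weight noise. The closest separation is that of Fathollah Pour and Ashtiani (2023), who prove an exponential gap in sequence length between recurrent networks with and without additive Gaussian noise. Here no continuous noise is added, and the trained and untrained output laws are typically mutually singular.

Our proofs borrow several ideas. Replacing training by masking is the theme of the strong lottery ticket literature (Malach et al., 2020; Burkholz, 2022), where individual weights are removed. Hayou et al. (2021b) apply PAC-Bayes bounds to mask probabilities. Steering one process toward another and paying in relative entropy is the generalized coupling method (Hairer et al., 2011; Kulik and Scheutzow, 2018). The lower bound uses the solenoid of Smale (1967) as a noise-tolerant substitute for the iterated folding of Telgarsky (2016).

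## 8 Limitations and extensions

The exponents in Theorem 1 are not optimized, and the bounds are not numerically informative at practical depths. The input map is frozen, and each block has a single weight matrix. Our guarantees cover sampled masks and their majority vote. They do not cover the average network, in which $\delta$ is replaced by $p$ at test time.

Theorem 3 concerns what the ball $\mathcal B_R$ contains, and does not say that gradient descent finds the overfitting networks. A separation for gradient descent itself remains open, as does the optimal power of $R$ in Theorem 2.

## References

- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- R. Burkholz. Convolutional and residual networks provably contain lottery tickets. arXiv:2205.02343, 2022.
- A. Fathollah Pour, H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423, 2023.
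- S. Frei, Y. Cao, Q. Gu. Algorithm-dependent generalization bounds for overparameterized deep residual networks. arXiv:1910.02934, 2019.
- W. Gao, Z.-H. Zhou. Dropout Rademacher complexity of deep neural networks. Science China Information Sciences, 2016.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Relat. Fields, 2011.
- S. Hayou, F. Ayed. Regularization in ResNet with Stochastic Depth. arXiv:2106.03091, 2021.
- S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, J. Rousseau. Stable ResNet. AISTATS, 2021a.
- S. Hayou, B. He, G. K. Dziugaite. Probabilistic fine-tuning of pruning masks and PAC-Bayes self-bounded learning. Preprint, 2021b.
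- G. Huang, Y. Sun, Z. Liu, D. Sedra, K. Weinberger. Deep networks with stochastic depth. ECCV, 2016.
- A. Kulik, M. Scheutzow. Generalized couplings and convergence of transition probabilities. Probab. Theory Relat. Fields, 2018.
- Y. Lu, A. Zhong, Q. Li, B. Dong. Beyond finite layer neural networks. ICML, 2018.
- J. Maass, L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.
- P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648, 2023.
- D. McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.
- S. Smale. Differentiable dynamical systems. Bull. Amer. Math. Soc., 1967.
- Q. Sun, Y. Tao, Q. Du. Stochastic training of residual networks: a differential equation viewpoint. arXiv:1812.00174, 2018.
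- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

# Appendix

In A1 and A2, $O(\cdot)$ has the same meaning as $\lesssim$. We use repeatedly that $\phi$ and $s$ are 1-Lipschitz and that (1) is positively homogeneous.

## A1 Proof of Lemma 1

**Properties 1 and 2.** Gaussian concentration and a union bound give property 1 with probability at least $1-\eta/3$.

We have $\mathbb E\,\mathcal C_k=\frac2N(\sum_{B_k}d_l)\,\mathrm{Id}$ and $\sum_{B_k}d_l\ge am/2$. Each of the $N^4$ entries of $\mathcal C_k-\mathbb E\,\mathcal C_k$ is a sum of at most $2m$ independent centred subexponential variables. By Bernstein's inequality, $\|\mathcal C_k-\mathbb E\,\mathcal C_k\|_{\rm op}\lesssim\sqrt m$ for all $k$, with probability at least $1-\eta/3$. This gives property 2, because $m$ exceeds a large power of $\Lambda$.

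**Property 3.** Condition on property 1. The $A_l$ remain independent and symmetric. Within a window, distances grow by a factor at most $2$, and a state $y$ moves by at most $s(y)/2$.

The case $s(y)=0$ is trivial, so assume $s(y)=1$. If $y^i<-3$, raise $y^i$ and $z^i$ by the same amount until $y^i=-3$. Both coordinates stay negative throughout the window, so $\Delta_k^\delta(y,z)$ and $y-z$ are unchanged. We may therefore assume $y,z\in[-4,2]^N$.

For fixed $y,z,\delta$, with trajectories $y_l$ and $z_l$,

$$
\Delta_k^\delta(y,z)=h\sum_{l\in B_k}\delta_lA_l\big(\phi(y_{l-1})-\phi(z_{l-1})\big).
$$

This is a martingale in the $A_l$, with increments $\lesssim h\|y-z\|$. Fix a large absolute constant $C'$. Azuma's inequality in each coordinate gives

$$
\|\Delta_k^\delta(y,z)\|\lesssim h\sqrt m\,\|y-z\| \tag{A1}
$$

except with probability $\exp(-\Lambda^{C'})$. By Fubini's theorem and Markov's inequality, the masks violating (A1) have $\mathbb P_p$-measure at most $1/L$, except for a set of $A$ of probability $L\exp(-\Lambda^{C'})$. On these masks $\|\Delta_k^\delta\|\le3\|y-z\|$. Hence (A1) also holds for $\mathbb E_p\|\Delta_k^\delta\|$.

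Take a union bound over $k$ and over an $L^{-3}$-net of $[-4,2]^{2N}$, which has at most $\exp(C\Lambda^2)$ points. The failure probability is below $\eta/3$. Since $\Delta_k^\delta$ is 3-Lipschitz in each argument, property 3 follows for all $y,z$. ∎

## A2 Proof of Theorem 1

We may assume that $L$ exceeds any fixed absolute power of $\Lambda$. Otherwise the stated error is at least $1$ for a suitable $C$, and $q=p$ works. Fix $A$ as in Lemma 1 and $W\in\mathcal B_R$. Put $u_k=\sum_{l\in B_k}\|U_l\|$. By Cauchy–Schwarz,

$$
\sum_ku_k^2\le2mR^2,\qquad\sum_ku_k\le R/h. \tag{A2}
$$

**Step 1: the mode $q$.** For a matrix $M$ and $l\in B_k$, let $\theta_l(M)=d_l\langle A_l,\mathcal C_k^{-1}M\rangle$. Properties 1 and 2 give

$$
\sum_{l\in B_k}\theta_l(M)A_l=M,\qquad
\sum_{l\in B_k}\frac{\theta_l(M)^2}{d_l}=\langle M,\mathcal C_k^{-1}M\rangle\le\frac{N\|M\|^2}{\sum_{B_k}d_l},\qquad
|\theta_l(M)|\lesssim\frac{\|M\|}m. \tag{A3}
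$$

Set $M_k=\sum_{l\in B_k}p_lU_l$ and $q_l=p_l+\theta_l(M_k)$. Then $|q_l-p_l|\lesssim m^{-1/2}$, so $|q_l-p_l|\le a/4$.

The relative entropy of Bernoulli$(q_l)$ with respect to Bernoulli$(p_l)$ is at most $(q_l-p_l)^2/d_l$. Also,

$$\|M_k\|^2\le\Big(\sum_{B_k}d_l\Big)\sum_{B_k}\frac{p_l^2}{d_l}\|U_l\|^2.$$

Summing the middle estimate of (A3) over $k$ gives $\mathrm{KL}(\mathbb P_q\|\mathbb P_p)\le\Gamma_p(W)$.

**Step 2: a coupling with feedback.** Fix an input. If $s(y_0)=0$, neither network moves and there is nothing to prove. Otherwise $s$ stays positive, because one layer changes it by a relative amount $O(h)$.

Run the trained network with a mask $\delta$, and the untrained network with a mask $\delta'$. Let $Y_k$ and $Z_k$ be their states after window $k$, and define

$$
D_k=Y_k-Z_k,\qquad\rho_k=\|D_k\|/s(Y_k),\qquad\tau=\min\{k:\rho_k>1/m\}.
$$

Let $\gamma=4\Lambda^{C_1}h\sqrt m$, where the absolute constant $C_1$ is chosen in Step 3. For $l\in B_k$ with $k\le\tau$, put

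$$
\psi_l=\theta_l\Big(\frac\gamma h\,\frac{D_{k-1}\,\phi(Z_{k-1})^\top}{s(Z_{k-1})^2}\Big).
$$

Put $\psi_l=0$ in the later windows. For $k\le\tau$ we have $s(Z_{k-1})\ge s(Y_{k-1})/2$, so (A3) gives

$$
|\psi_l|\lesssim\frac{\gamma\rho_{k-1}}{hm}. \tag{A4}
$$

By our assumption on $L$, we have $\gamma\le1/2$ and $|\psi_l|\le a/4$. With independent uniform variables $\xi_l$ on $[0,1]$, define

$$
\delta_l=\mathbf 1\{\xi_l<p_l\},\qquad\delta'_l=\mathbf 1\{\xi_l<q_l+\psi_l\}.
$$

The mask $\delta$ has law $\mathbb P_p$.

**Step 3: one window.** Condition on the first $k-1$ windows, on the event $\tau\ge k$. Drop the index $k-1$, write $+$ for the index $k$ and $u=u_k$, and normalize $s(Y)=1$. In this step $\gamma$ is kept explicit, so the hidden exponents do not depend on $C_1$.

Let $\nu=\sum_{B_k}|\delta_l-\delta'_l|$ and $w=u+\gamma\rho/h$. By (A3) and (A4), $\mathbb E\nu\lesssim w$.

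All states move by $O(hm)$ within the window. Compare each network with the one that starts at the same point and uses $(A,\delta)$. By Gronwall's inequality, the deviation is $O(hu)$ for the trained network and $O(h\nu)$ for the untrained one. Substituting these bounds into (1) gives

$$
\begin{aligned}
Y_+&=\Phi_k^\delta(Y)+h\sum_{B_k}\delta_lU_l\,\phi(Z)+O(h^2mu+hu\rho),\\
Z_+&=\Phi_k^\delta(Z)+h\sum_{B_k}(\delta'_l-\delta_l)A_l\,\phi(Z)+O(h^2m\nu).
\end{aligned}
$$

By the first identity in (A3), the vector

$$h\sum_{B_k}\big[\delta_lU_l-(\delta'_l-\delta_l)A_l\big]\phi(Z)$$

has mean $-\gamma D$. Its terms are independent, so its centred version $\zeta$ satisfies

$$\mathbb E\|\zeta\|^2\lesssim h^2\Big(\sum_{B_k}\|U_l\|^2+\mathbb E\nu\Big)\lesssim h^2w.$$

We obtain

$$
D_+=(1-\gamma)D+\zeta+r,\qquad\|r\|\lesssim\|\Delta_k^\delta(Y,Z)\|+hu\rho+h^2m(u+\nu).
$$

Property 3 and $u\lesssim\sqrt m$ bound the first moment of $r$. The deterministic bounds $\|\Delta_k^\delta(Y,Z)\|\lesssim hm\rho$ and $u+\nu\lesssim m$ control the second:

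$$
\mathbb E\|r\|\lesssim h\sqrt m\,\rho+L^{-2}+h^2mw,\qquad
\mathbb E\|r\|^2\lesssim h^2m^2\rho^2+h^4m^3w\lesssim h\sqrt m\,\rho^2+h^2w .
$$

Since $\zeta$ is centred and $m\rho\le1$,

$$
\mathbb E\|D_+\|^2\le(1-\gamma)^2\rho^2+O\big(h\sqrt m\,\rho^2+h^2w+L^{-2}\big).
$$

It remains to account for the change of scale. Let $\sigma=\|Y_+-Y\|\le1/2$, so that $s(Y_+)^{-2}\le1+6\sigma$. The point $z=Y-\phi(Y)$ is fixed by every layer and lies at distance $s(Y)$ from $Y$. Property 3 for the pair $(Y,z)$ therefore gives $\mathbb E\sigma\lesssim h\sqrt m$. Moreover,

$$
\mathbb E\big[\sigma\|D_+\|^2\big]\le3\rho^2\,\mathbb E\sigma+\tfrac32\,\mathbb E\big(\|\zeta\|^2+\|r\|^2\big).
$$

Hence, for an absolute constant $C_1$,

$$
\mathbb E\rho_+^2\le(1-\gamma)^2\rho^2+\Lambda^{C_1}\big(h\sqrt m\,\rho^2+h^2u+h\gamma\rho+L^{-2}\big).
$$

Use this $C_1$ in the definition of $\gamma$. Then

$$
(1-\gamma)^2\le1-\tfrac32\gamma,\qquad \Lambda^{C_1}h\sqrt m=\tfrac14\gamma,\qquad \Lambda^{C_1}h\gamma\rho\le\tfrac14\gamma\rho^2+\Lambda^{2C_1}\gamma h^2,\qquad L^{-2}\le\gamma h^2 .
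$$

We conclude that

$$
\mathbb E\rho_+^2\le(1-\gamma)\rho^2+b_k,\qquad b_k\lesssim h^2(u_k+\gamma), \tag{A5}
$$

where $b_k$ is deterministic.

**Step 4: summing over windows.** Let $E_k=\mathbb E[\rho_k^2\mathbf 1\{\tau>k\}]$, so that $E_0=0$. By (A5),

$$
E_k+m^{-2}\,\mathbb P(\tau=k)\le(1-\gamma)E_{k-1}+b_k .
$$

By (A2), $\sum_kb_k\lesssim h+\gamma/m\lesssim h$. Summing the recursion gives

$$
\mathbb P(\tau\le K)\lesssim hm^2,\qquad\sum_{k<K}E_k\lesssim h/\gamma\le m^{-1/2}. \tag{A6}
$$

Iterating it, and using Cauchy–Schwarz with (A2), gives

$$
E_K\le\sum_k(1-\gamma)^{K-k}b_k\lesssim h^2\big(\sqrt{m/\gamma}+1\big)\lesssim h^{3/2}m^{1/4}\lesssim L^{-47/64}.
$$

With $\beta=L^{-23/64}$, Markov's inequality and (A6) yield

$$
\mathbb P(\rho_K>\beta)\lesssim L^{-1/64}. \tag{A7}
$$

**Step 5: removing the feedback.** Given $\xi_1,\dots,\xi_{l-1}$, the variable $\delta'_l$ is Bernoulli$(q_l+\psi_l)$. The chain rule and convexity of relative entropy, followed by (A4) and (A6), give

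$$
\mathrm{KL}\big(\mathrm{Law}(\delta')\,\|\,\mathbb P_q\big)\le\sum_l\frac{\mathbb E\psi_l^2}{q_l(1-q_l)}\lesssim\frac{\gamma^2}{h^2m}\sum_{k<K}E_k\lesssim m^{-1/2}.
$$

By Pinsker's inequality, the law of $\delta'$ is within $O(L^{-1/64})$ of $\mathbb P_q$ in total variation.

**Step 6: anti-concentration.** The case $v=0$ is trivial, so let $\|v\|=1$. If the readout separates $Y_K$ from $Z_K$ and $\rho_K\le\beta$, then

$$
|\langle v,Y_K\rangle-b|\le\beta\,s(Y_K). \tag{A8}
$$

Let $M=\lfloor L^{41/128}\rfloor$. Condition on the state $y$ of the trained network after layer $L-M$, and normalize $s(y)=1$, rescaling $b$ accordingly. Then $s(Y_K)\le2$ and

$$
\langle v,Y_K\rangle=\langle v,y\rangle+h\sum_{l>L-M}\delta_lc_l+O(h^2M^2),\qquad c_l=\langle W_l,v\phi(y)^\top\rangle .
$$

Here $h^2M^2\le\beta$ and $|c_l|\lesssim1$. The matrix $v\phi(y)^\top$ has norm $1$. Property 2, applied to the windows contained in the last $M$ layers, gives

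$$
\Big(\sum_{l>L-M}d_lc_l^2\Big)^{1/2}\ge\Big(\frac{a(M-2m)}{2N}\Big)^{1/2}-R\gtrsim\sqrt M .
$$

Event (A8) confines $\sum\delta_lc_l$ to an interval of length $O(\beta/h)$. By the Berry–Esseen theorem, its probability is

$$O\big((\beta/h+1)/\sqrt M\big)=O(L^{-5/256}).$$

Together with (A7) and Step 5, this proves the theorem. ∎

## A3 Proofs of Theorem 2 and Corollary 1

We use the following standard fact. For a class of classifiers of VC dimension $V$, the expected supremum of the gap between test and training error is at most $C\sqrt{V/n}$ (Vershynin, 2018, Section 8.3).

**Theorem 2.** For a mask $\delta$, let $G_\delta$ be the largest gap, over all readouts, of the deterministic network with weights $A$ and mask $\delta$. Half-spaces have VC dimension $N+1$, so $\mathbb EG_\delta\le C\sqrt{N/n}$.

Put $X_\delta=(G_\delta-\mathbb EG_\delta)_+$. McDiarmid's inequality gives $\mathbb P(X_\delta>z)\le e^{-2nz^2}$, and hence $\mathbb Ee^{nX_\delta^2}\le2$. So with probability at least $1-\eta$ over the sample, $\mathbb E_pe^{nX_\delta^2}\le2/\eta$.

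On this event, Jensen's inequality and the Donsker–Varadhan inequality give, for every mode $q$,

$$
n(\mathbb E_qX_\delta)^2\le\mathrm{KL}(\mathbb P_q\|\mathbb P_p)+\log(2/\eta).
$$

Take $q$ from Theorem 1. Replacing $(W,p)$ by $(A,q)$ changes each of the two errors by at most $\Lambda^CL^{-1/64}$. The gap of $(A,q)$ is at most $\mathbb E_qG_\delta\le\mathbb E_qX_\delta+C\sqrt{N/n}$. ∎

**Corollary 1.** Let $\Lambda_0=N+R+1/a+1/\varepsilon+\log(1/\eta)$. If $L\ge\Lambda_0^{C'}$ for a large absolute constant $C'$, the last term of Theorem 2 is at most $\varepsilon/2$, and the claim follows.

Suppose instead that $L<\Lambda_0^{C'}$. A class with $P$ real parameters, evaluated by $T$ arithmetic operations and comparisons, has VC dimension $O(PT)$ (Goldberg and Jerrum, 1995). For each fixed mask, the class of all networks (1) thus has VC dimension polynomial in $\Lambda_0$. The largest SD gap is at most the average over masks of the largest fixed-mask gap. The VC bound and McDiarmid's inequality finish the proof. ∎

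## A4 Proof of Proposition 1

A *control* is a bounded measurable map $u:[0,1]\to\mathbb R^{N\times N}$. Write $F_t$ for the flow of $\dot y=u(t)\phi(y)$. Controls can be concatenated and rescaled in time. For $i\ne j$, the constant control $c\,e_ie_j^\top$ adds $c\,\phi(y^j)$ to $y^i$.

Let $B=\sup_{[0,1]^d}|g|$ and $H>0$. For each neuron of $g$, use these operations to write its preactivation in coordinate $d+2$, add $H$ times its contribution to coordinate $d+3$, and erase coordinate $d+2$. Constants are available from coordinate $1$. This gives a control with

$$
y^*:=F_1(y_0(x))=\big(1,x,0,H(g(x)-B),0,\dots,0\big).
$$

The answer is stored in a nonpositive coordinate, so $s(y^*)^2\le d+1$ for every $H$.

For a small $\alpha>0$, let $M=\lfloor\alpha L\rfloor$ and $\bar u_l=\int_{(l-1)/M}^{l/M}u$. Set $U_l=\sqrt L\,\bar u_l/p_l$ for $l\le M$, and $U_l=0$ afterwards. For large $L$,

$$\sum_l\|U_l\|^2\le\frac{2\sup\|u\|^2}{a^2\alpha}=:R_0^2.$$

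Under the joint law of $(A,\delta)$, each of the first $M$ layers is an Euler step for $F$ plus a martingale difference. This difference has conditional second moment at most $C'(1/L+1/M^2)\|y_{l-1}\|^2$, where $C'$ depends on $u$, $N$ and $a$. Gronwall's inequality gives

$$\mathbb E\|y_M-y^*\|^2\le C''(\alpha+1/M),$$

which is at most $1$ for small $\alpha$ and large $L$.

For $l>M$, the increments are martingale differences with second moment at most

$$\frac2L\,\mathbb E\,s(y_{l-1})^2\le\frac4L\,\mathbb E\big(s(y_M)^2+\|y_{l-1}-y_M\|^2\big).$$

Hence $\mathbb E\|y_L-y_M\|^2\le e^4\,\mathbb E\,s(y_M)^2$, and $\mathbb E\|y_L-y^*\|^2\le C(d+2)$ with $C$ absolute.

Take $v=e_{d+3}$ and $b=-HB$. If $|g(x)|\ge\varepsilon$, the probability of an error is at most $C(d+2)/(H\varepsilon)^2$. Choose $H$, then $\alpha$, then $L_0$. ∎

## A5 Proof of Theorem 3

In this section $N$ is fixed and $\delta=\mathbf 1$. The first layers will give each input a small adjustable displacement. The remaining layers repeatedly triple an angle, which turns that displacement into an arbitrary label.

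### Implementing a flow on top of the initialization

Call a map $E$ *$\kappa$-small* on a set if, on that set,

$$
\|E(y)\|\le\kappa,\qquad\|E(y)-E(y')\|\le\kappa\big(\|y-y'\|+L^{-3}\big).
$$

Call a control *transversal* on a compact set $\mathcal K$ if

$$
\mu(\omega):=\sup_{y\in\mathcal K}\mathrm{Leb}\big\{t:\ u(t)e_j\ne0\text{ and }|F_t(y)^j|\le\omega\text{ for some }j\big\}\longrightarrow0\quad\text{as }\omega\to0 .
$$

**Lemma A1.** *Let $u$ be transversal on $\mathcal K$ and let $\kappa>0$. There is $c_0>0$ such that the following holds for large $L$ and $\sqrt L\le M\le c_0L/\log L$. Take $M$ layers with $U_l=\sqrt L\int_{(l-1)/M}^{l/M}u$, and let $\Phi_l$ be the map computed by the first $l$ of them. With probability at least $1-L^{-4}$, the map $\Phi_l-F_{l/M}$ is $\kappa$-small on $\mathcal K$ for all $l\le M$.*

*Proof.* Constants may depend on $N$, $u$ and $\mathcal K$. Fix a small $\omega>0$ and two points $y,y'$, and let $D_l=\Phi_l(y)-\Phi_l(y')$. The matrices $A_l$ contribute to $D_l$ a martingale $S_l$. Its increments are conditionally Gaussian, with covariance at most $2\|D_{l-1}\|^2I/(NL)$.

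As long as $\|S_l\|\le\omega\|D_0\|$, Gronwall's inequality gives $\|D_l\|\le C\|D_0\|$. The exponential maximal inequality for the stopped martingale therefore gives

$$
\mathbb P\big(\max_l\|S_l\|>\omega\|D_0\|\big)\le2Ne^{-c\omega^2L/M}.
$$

Take an $L^{-30}$-net of $\mathcal K$ and add the point $0$. If $c_0$ is small in terms of $\omega$, then with probability at least $1-L^{-5}$ this event occurs for no pair of these points.

Write $E_l=\Phi_l-F_{l/M}$. Taking $y'=0$ gives $\|E_l(y)\|\le C\omega$ on the net. For pairs of net points there are two cases.

- If $\|D_0\|>\sqrt\omega$, the last bound gives $\|E_l(y)-E_l(y')\|\le C\sqrt\omega\,\|D_0\|$.
- If $\|D_0\|\le\sqrt\omega$, the two discrete and the two continuous trajectories stay within $C\sqrt\omega$ of $F_t(y)$. Outside a set of times of measure $\mu(C\sqrt\omega)$, all four have the same sign in each coordinate that $u(t)$ reads. At those times, the discrete and continuous differences are driven by the same linear map. Gronwall's inequality gives
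$$\|E_l(y)-E_l(y')\|\le C\big(\omega+\mu(C\sqrt\omega)+1/M\big)\|D_0\|.$$

Choose $\omega$ so that all these coefficients are at most $\kappa/2$ for large $L$.

To pass from the net to $\mathcal K$, note that the Burkholder and Gronwall inequalities give $\mathbb E\max_l\|D_l\|^j\le C_j\|D_0\|^j$ for every fixed $j\ge2$. By Kolmogorov's criterion on a cube containing $\mathcal K$, the maps $\Phi_l$ have a common $\frac12$-Hölder constant of bounded expectation. It is at most $L^6$ with probability at least $1-L^{-5}$. Moving to the nearest net points then costs $O(L^{-9})$. ∎

### An expanding map

Work on a bounded part of the slice $\{y^1=1\}$, say $|y^j|\le B$ for all $j$. The following maps are time-one flows of transversal controls that fix $y^1$. Here $i,j\neq1$.

- *Translations of $y^i$.* Use the first column of $u$.
- *Scalings $y^i\mapsto\lambda y^i$ with $\lambda>0$.* Translate until $y^i\ge1$, run $\dot y^i=(\log\lambda)\phi(y^i)$, and remove the scaled translation.
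- *Shears $y^i\mapsto y^i+g(y^j)$, with $i\ne j$ and $g$ smooth.* We may assume that $g$ is supported in $(-B-1,B+1)$. Let $z$ be the initial value of $y^j$. Translate this coordinate so that it equals $z-t$ as $t$ runs through $[-B-1,B+1]$, and run $\dot y^i=g''(t)\phi(y^j)$ at the same time. Then $y^i$ gains $\int g''(t)(z-t)_+\,dt=g(z)$. Translate $y^j$ back. This control is transversal because $y^j$ crosses zero at constant speed.

Every polynomial in $(y^3,y^4)$ is a sum of functions of linear forms $y^3+cy^4$. By composing shears, we can therefore add any such polynomial to $y^5$ or $y^6$.

Introduce complex coordinates $w=1+y^4+\mathrm iy^3$ and $w'=y^5+\mathrm iy^6$. Let $y^\perp$ collect all coordinates other than $1,3,4$. On the slice, define

$$
\Omega=\{\tfrac12\le|w|\le2,\ \|y^\perp\|\le2\},\qquad G(w,y^\perp)=\big((w/|w|)^3,\,0\big).
$$

Let $P$ be a real polynomial map of the plane that is $C^1$-close, on the disc $|w|\le2$, to a smooth extension of $(w/|w|)^3$ from the annulus. Compose the following five operations:

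1. Multiply $y^\perp$ by $\lambda$.
2. Add $P(w)-1$ to $w'$.
3. Multiply $(y^3,y^4)$ by $\lambda$.
4. Add $w'$ to $w$.
5. Multiply $w'$ by $\lambda$.

As $\lambda\to0$, this composition tends in $C^1$ to $(P(w),0)$. Thus, for any $\kappa>0$, there is a control $u^{\rm exp}$, transversal on $\Omega$, for which $F_1-G$ is $\kappa$-small on $\Omega$.

### The network

Fix a small absolute constant $\kappa$. Below, $O(\kappa)$ hides absolute constants. Cut the layers into $J=\lceil C'\log L\rceil$ segments of nearly equal length, with $C'$ large enough for Lemma A1. Implement the constant control $-\frac32e_2e_1^\top$ on the first segment, and $u^{\rm exp}$ on each of the others. Each segment contributes $O_N(J)$ to $\sum\|U_l\|^2$, so the total norm is $O_N(\log L)$.

The first control is transversal on $\mathcal K=\{y^1\ge\frac12,\ \|y\|\le3\}$. Because it is constant, Lemma A1 also applies from any starting layer within its segment. With probability at least $1-1/L$, we have $\max_l\|A_l\|\le\log L$ and the following two properties.

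**(a)** The map computed by any run of consecutive layers of the first segment differs from the corresponding map $y\mapsto y-c\,y^1e_2$, with $0\le c\le\frac32$, by a map that is $\kappa$-small on $\mathcal K$.

**(b)** For each later segment, let $T$ be its map followed by division by the first coordinate. Then $T-G$ is $O(\kappa)$-small on $\Omega$. In particular, $T(\Omega)\subset\Omega$.

In (b), the first coordinate differs from $1$ by a $\kappa$-small map, and $G$ is bounded and Lipschitz with absolute constants, so the division preserves $O(\kappa)$-smallness. By homogeneity, these divisions change the final state only by a positive factor.

### One adjustable layer per input

Let $\sigma=L^{-1/3}$. By (a), the second coordinates of the inputs $x_1,\dots,x_r$ stay ordered throughout the first segment, with gaps at least $0.9\sigma$. Each starts at or above $1/2$, ends below $0$, and moves by $o(\sigma)$ per layer.

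Let $l_i$ be the first layer that receives $x_i$ with second coordinate at most $\sigma/2$. This coordinate is then at least $\sigma/3$, while those of $x_1,\dots,x_{i-1}$ are at most $-0.4\sigma$. In particular, $l_1<\dots<l_r$.

Add $\alpha_ie_3e_2^\top$ to $U_{l_i}$, with $\alpha_i\in[0,L^{-1/2}]$. This increases the total norm by at most $1$. Each addition displaces a state by at most $3/L$ along $e_3$. By (a), a telescoping sum and induction over the layers, the total displacement within the first segment is $O(r/L)=o(\sigma)$, and all states remain in $\mathcal K$.

So for every choice of the $\alpha$'s, layer $l_i$ receives $x_i$ with second coordinate at least $\sigma/4$, and receives $x_1,\dots,x_{i-1}$ with negative second coordinates. Consequently, *the trajectory of $x_i$ depends only on $\alpha_1,\dots,\alpha_i$.*

### Choosing the labels

Suppose $\alpha_1,\dots,\alpha_{i-1}$ have been chosen. As $\alpha_i$ varies, the state of $x_i$ after layer $l_i$ traces a segment parallel to $e_3$, of length $\ell\in[\sigma/(4L),3/L]$. At the end of the first segment of layers, normalize the first coordinate to $1$. By (a), we obtain a continuous curve in $\Omega$ with $w=1+O(\kappa)$, whose endpoints differ by $\ell e_3+O(\kappa\ell)$.

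Follow this curve through the later segments. After $k$ of them, let $\Theta_k$ be the absolute change of a continuous argument of $w$ between its endpoints, and let $\ell_k$ be the distance between the endpoints. Initially $\ell_0\le2\Theta_0$ and $\Theta_0\ge L^{-2}$.

By (b), each segment triples the argument and adds a single-valued error that is $O(\kappa)$-small. If $\ell_k\le2\Theta_k$ and $\Theta_k\ge L^{-2}$, then

$$
\Theta_{k+1}\ge(3-O(\kappa))\,\Theta_k\ge2\Theta_k,\qquad
\ell_{k+1}\le(3+O(\kappa))\,\Theta_k\le2\Theta_{k+1}.
$$

By induction, $\Theta_{J-1}\ge2^{J-1}L^{-2}>2\pi$. The intermediate value theorem gives an $\alpha_i$ for which the final argument equals $t_i\pi/2$ modulo $2\pi$. Then $y_L(x_i)$ is a positive multiple of

$$e_1+t_ie_3-e_4+O(\kappa).$$

Its normalized margin is $1/\sqrt3-O(\kappa)\ge1/2$. The later choices $\alpha_{i+1},\dots,\alpha_r$ do not affect $x_i$, which completes the proof. ∎

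## A6 Proof of Corollary 2

On $\mathcal B_R$ we have $\Gamma_p=O(\log^2L)$, and $\Lambda=O(\log L)$ for fixed $\eta$. By Theorem 2, the gap with SD tends to $0$ in probability, uniformly over $\mathcal B_R$ and the readouts. It therefore suffices to exhibit one good network in the ball.

For the grid distribution, apply Proposition 1 with $g(x)=x-3/4$. For a fixed distribution, choose $g$ within $\varepsilon$ of the Bayes classifier in $L^1$ of the input law, which is possible by universal approximation. In both cases, the resulting network has expected excess risk $O(\varepsilon)$ over $A$, and lies in $\mathcal B_R$ for large $L$. The excess risk is nonnegative, so Markov's inequality and $\varepsilon\to0$ prove the statements about SD.

Without SD, apply Theorem 3 to the whole grid, with the correct labels on the sampled points and the opposite labels elsewhere. The training error is zero, and the test error is at least $1-2nL^{-1/3}$. ∎
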